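# ERROR BOUNDS THAT HOLD OVER EVERY POLYTOPE: QUADRIC LEVEL SETS AND PROJECTIVE RIGIDITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a fixed mapping $F$ whose natural residual bounds the distance to the solution set of its variational inequality over every polytope in its domain. Affine mappings have this property. We determine all $C^2$ functions whose gradients have it. Near each point, either the increment of the function is comparable to a polynomial of degree at most two, or the level set is a regular convex hypersurface whose curvature vanishes only along straight segments. We also prove a local converse of the affine theorem. Suppose that $F$ is $C^\infty$, that $F(\bar x)\ne0$, and that the compression of $F'(\bar x)$ to $F(\bar x)^\perp$ is nonsymmetric, has rank at least four, and has an indefinite symmetric part of rank at least three. Then the property holds near $\bar x$ if and only if $F$ is affine there, up to a positive scalar function and a projective change of variables. Finally, we characterize the analytic objectives without critical points for which descent methods converge linearly over every polytope.

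**Key words.** variational inequality, error bound, quadric, projective transformation, linear convergence

**AMS subject classifications.** 90C33, 90C26, 49J53, 53A20

## 1. Introduction

Let $\Omega$ be an open convex subset of $\mathbb R^n$ and let $F:\Omega\to\mathbb R^n$ be continuously differentiable. Each nonempty polytope $X\subset\Omega$, of any dimension, gives a variational inequality problem:

$$\text{find } x^*\in X \text{ such that } \langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in X. \tag{1.1}$$

Its solution set $X^*$ is nonempty and is the zero set of the natural residual

$$R(x)=x-[x-F(x)]^+,$$

where $[\cdot]^+$ is the projection onto $X$. We say that $F$ has the *universal error bound* on $\Omega$ if for every such $X$ there is a $\tau>0$ with

$$\operatorname{dist}(x,X^*)\le\tau\|R(x)\|\quad\forall x\in X. \tag{1.2}$$

Luo and Tseng [LuT92a, Theorem 2.3] proved a bound that gives (1.2) for every affine $F$; it also follows from a theorem of Robinson [Rob81]. They used it to prove linear convergence of matrix splitting algorithms for nonconvex quadratic programs, and they ended their paper by asking for other classes of problems with the same bound. A universal bound is valuable because nothing has to be verified at the unknown solutions, which may be nonisolated or degenerate.

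Besides affine mappings, the standard smooth examples are strongly monotone mappings [Pan87] and mappings $E^TG(Ex)+q$ with $G$ strongly monotone [LuT92b], [LuT93], [Tse95]. Later work treated nonpolyhedral regularizers [ZhS17], related the bound to quadratic growth and to the Kurdyka–Łojasiewicz inequality [DrL18], [LiP18], and developed rules for computing the exponent in that inequality [LiP18], [ZYP21], [JoO26]. For a single unconstrained $C^2$ problem, the bound near a minimizer is equivalent to the Morse–Bott property [ReB23]; a global structure theorem is given in [BCR26]. These results do not determine which mappings satisfy (1.2) for all $X$, and we know of no published result that does.

This paper has three main results. In each of them $F$ is a single fixed mapping, and $\Omega$ may be arbitrarily small.

(i) We classify all $C^2$ objective functions whose gradients have the universal error bound (Theorem 3.3). In particular, every saddle-shaped piece of a level set must lie on a quadric. The quadric may change freely from one level to the next.

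(ii) We show that this freedom disappears in the nonsymmetric case. For $C^\infty$ mappings, under the indefiniteness and rank conditions stated in the abstract, the only local examples are rescaled projective images of affine mappings (Theorem 4.4). In this range, the theorem of Luo and Tseng already covers every possible problem up to a change of variables.

(iii) We characterize the analytic objectives without critical points for which descent methods converge linearly over every polytope (Theorem 5.1).

In §2 we reduce the universal error bound to a condition along lines. We treat objective functions in §3, nonsymmetric mappings in §4, and convergence in §5. The remaining cases are discussed in §6.

We write $F'$ for the Jacobian and $N_X(x)$ for the normal cone to $X$ at $x$, which is empty if $x\notin X$. The relation $a\wedge b=0$ means that the vectors $a,b$ are linearly dependent. A *chord* of an open convex set is its intersection with a line. A *quadric* is the zero set of a nonzero polynomial of degree at most two. Linear convergence is meant in the root sense.

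## 2. A criterion along lines

For $x\in\Omega$, let $T=F(x)^\perp$, which is all of $\mathbb R^n$ if $F(x)=0$, and let $\pi$ be the orthogonal projection onto $T$. The *tangential Jacobian* at $x$ is the operator $B=\pi F'(x)|_T$. A vector $d$ is *null* at $x$ if

$$\langle F(x),d\rangle=0,\qquad\langle d,F'(x)d\rangle=0.$$

We say that $F$ is *ruled* at $x$ if there is a $\delta>0$ such that

$$F(x+d)\in\operatorname{span}\{F(x),F'(x)d\}\quad\text{for all null } d \text{ with }\|d\|<\delta. \tag{2.1}$$

Equivalently, $\pi F(x+d)\in\mathbb R\,Bd$ for these $d$. Multiplying $F$ by a nonvanishing $C^1$ scalar function changes neither the null vectors nor this property.

Nonexpansiveness of the projection gives

$$\|R(x)\|\le\operatorname{dist}(0,F(x)+N_X(x))\quad\forall x\in X. \tag{2.2}$$

We need two known facts. Part (a) below follows from [LuT92a, Theorem 2.3], positive homogeneity, and (2.2). Part (b) is the reduction lemma [DoR09, Lemma 2E.4].

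**LEMMA 2.1.** (a) *Let $K$ be a polyhedral cone, let $B$ be linear, and let $Z=\{z\mid 0\in Bz+N_K(z)\}$. There is a $\tau>0$ such that $\operatorname{dist}(y,Z)\le\tau\operatorname{dist}(0,By+N_K(y))$ for all $y\in K$.*

(b) *Let $X$ be polyhedral and $\bar v\in N_X(\bar x)$. Let $K$ be the intersection of $\bar v^\perp$ with the tangent cone to $X$ at $\bar x$. For all sufficiently small $y$ and $u$, we have $\bar v+u\in N_X(\bar x+y)$ if and only if $u\in N_K(y)$.*

The next lemma transfers the affine bound to ruled mappings.

**LEMMA 2.2.** *Suppose that $F$ is ruled at $\bar x\in X^*$. Then (1.2) holds, with some $\tau$, for all $x$ near $\bar x$. Moreover, $X^*$ coincides near $\bar x$ with $\bar x+Z$, where $Z$ is a cone of vectors that are null at $\bar x$.*

*Proof.* Take $T,\pi,B$ at $\bar x$ and put $G(y)=\pi F(\bar x+y)$ for $y\in T$. Then $G(0)=0$ and $G'(0)=B$. By (2.1), $G$ vanishes on $\ker B$ near $0$. Comparing $y$ with its projection onto $\ker B$, we obtain

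$$G(y)=By+o(\|By\|)\quad\text{as } y\to0. \tag{2.3}$$

Hence, for small null $z$, we have $G(z)=\lambda(z)Bz$ with $\lambda(z)\to1$ as $z\to0$.

Let $K\subset T$ be the cone of Lemma 2.1(b) for $\bar v=-F(\bar x)$. Its normal cones are invariant under addition of vectors in $T^\perp$. Thus, for small $y$ and $v$,

$$v\in F(\bar x+y)+N_X(\bar x+y)\iff y\in K\ \text{ and }\ \pi v\in G(y)+N_K(y). \tag{2.4}$$

Let $Z$ be as in Lemma 2.1(a). Every $z\in Z$ is null. Since $\lambda(z)>0$, (2.4) shows that $\bar x+z\in X^*$ for small $z\in Z$.

For $x$ near $\bar x$, put $y=x-R(x)-\bar x$ and $v=R(x)+F(\bar x+y)-F(x)$. These vectors satisfy the left side of (2.4), and $\|v\|=O(\|R(x)\|)$. Let $z$ be a point of $Z$ nearest to $y$, and let $\lambda=\lambda(z)$. Then

$$\lambda By-G(y)=\lambda B(y-z)-\big(G(y)-G(z)\big)=o(\|y-z\|).$$

As $N_K(y)$ is a cone, Lemma 2.1(a) yields

$$\|y-z\|\le\frac{\tau}{\lambda}\big(\|v\|+o(\|y-z\|)\big).$$

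Therefore $\|x-(\bar x+z)\|=O(\|R(x)\|)$. This proves the bound. Taking $x\in X^*$ proves the remaining inclusion. □

The converse rests on the following observation, versions of which appear in [BeI13] and [ReB23].

**LEMMA 2.3.** *Let $G$ be a $C^1$ mapping between Euclidean spaces, defined near $0$, with $G(0)=0$ and $G'(0)=0$. If $\operatorname{dist}(y,G^{-1}(0))\le\tau\|G(y)\|$ near $0$, then $G$ vanishes near $0$.*

*Proof.* A zero $z$ nearest to $y$ satisfies $\|z\|\le2\|y\|$. For small $y$ we therefore have $\|G(y)\|\le\|y-z\|/(2\tau)\le\|G(y)\|/2$. □

**THEOREM 2.4.** *For a $C^1$ mapping $F$, the following are equivalent:*

(a) *$F$ has the universal error bound on $\Omega$.*

(b) *A bound (1.2) holds for every polytope $X\subset\Omega$ of dimension at most two.*

(c) *$F$ is ruled at every point of $\Omega$.*

*Proof.* Clearly (a) implies (b). If (c) holds, Lemma 2.2 and compactness give (1.2) on a neighborhood of $X^*$. On the rest of $X$ the residual is bounded away from zero, so (a) holds.

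Assume (b), and let $d\ne0$ be null at $x$. Let $L\subset F(x)^\perp$ be a subspace of dimension one or two, and let $G(y)$, $y\in L$, be the projection of $F(x+y)$ onto $L$. Choose for $X$ a polytope that is a neighborhood of $x$ in $x+L$. Then $R(x+y)=G(y)$ for small $y\in L$, so

$$\operatorname{dist}(y,G^{-1}(0))\le\tau\|G(y)\|\quad\text{near }0. \tag{2.5}$$

First take $L=\mathbb Rd$. Lemma 2.3 gives $\langle F(x+sd),d\rangle=0$ for small $s$. The set of $s$ for which $d$ is null at $x+sd$ is therefore open as well as closed. Hence

$$\text{a null vector remains null along its whole chord of }\Omega. \tag{2.6}$$

Next let $e\notin\mathbb Rd$ be orthogonal to $F(x)$ and $F'(x)d$, and take $L=\operatorname{span}\{d,e\}$. Then $G'(0)d=0$. We claim that $G(sd)=0$ for small $s$. If $G'(0)=0$, this is Lemma 2.3.

Otherwise some scalar component of $G$ has a nonzero gradient at $0$. Its zeros near $0$ form a $C^1$ curve

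$$c(s)=sd+\psi(s)e,\qquad\psi(0)=\psi'(0)=0.$$

All nearby zeros of $G$ lie on this curve, so (2.5) allows us to apply Lemma 2.3 to $G\circ c$. Thus the curve is exactly the zero set of $G$ near $0$. Its tangent vectors are null at their points of tangency. By (2.6), $G$ vanishes wherever two nonparallel tangent lines cross.

Suppose that $\psi$ is not affine. After replacing $e$ by $-e$ if necessary, $\psi$ falls strictly below one of its secants. Minimizing $\psi$ minus this secant minus $\epsilon s^2$, for a small $\epsilon>0$, we find an $s_0$ near which

$$\chi(s):=\psi(s)-\psi(s_0)-\psi'(s_0)(s-s_0)\ge\epsilon(s-s_0)^2.$$

The ratio $\chi(s)/(s-s_0)$ is positive for $s>s_0$ and tends to zero as $s\downarrow s_0$. Its derivative is therefore positive at points $s>s_0$ arbitrarily close to $s_0$. For such an $s$, the tangent lines at $s_0$ and $s$ cross at the abscissa

$$s'=s-\chi(s)/\chi'(s)\in(s_0,s).$$

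The crossing point is a zero of $G$, but it is off the curve because $\chi(s')>0$. This contradiction shows that $\psi=0$ and proves the claim.

Put $E(s)=\operatorname{span}\{F(x+sd),F'(x+sd)d\}$. The claim and (2.6) show that $F(x+sd)\in E(0)$ for small $s$, and hence $E(s)\subset E(0)$. The dimension of $E(s)$ is lower semicontinuous, so equality holds. By (2.6), the same argument applies at every point of the chord. Thus $E(s)$ is constant on the chord, and (2.1) holds whenever $x+d\in\Omega$. □

## 3. Classification of objective functions

In this section $F=\nabla f$ with $f\in C^2(\Omega)$. Theorem 2.4 forces the level sets of $f$ to contain many lines. We first determine the shape of such hypersurfaces.

**LEMMA 3.1.** *Let $g$ be a nonaffine $C^2$ function on an open convex set. If a nonzero polynomial $P(y,t)$ of degree at most two vanishes on the graph $t=g(y)$, then $\partial_tP\neq0$ on the graph.*

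*Proof.* If $\partial_tP=0$ at a point of the graph, differentiating $P(y,g(y))=0$ gives $\nabla P=0$ there. Then $P$ is a quadratic form centered at that point. It vanishes on the tangent hyperplane, since tangent directions are limits of secant directions. Hence $P$ is a product of two affine functions, and the graph lies in two hyperplanes. Thus $\nabla g$ takes at most two values on a dense set. By continuity it is constant, a contradiction. □

The next lemma is a $C^2$ version of the classical fact that doubly ruled surfaces are quadrics [HiC52]. Related characterizations in higher dimensions are in [Bis76] and [NoS94]. We give a proof because we need a one-sided hypothesis and must allow singular Hessians.

**LEMMA 3.2.** *Let $D\subset\mathbb R^m$ be open and convex, and let $g\in C^2(D)$. Suppose that*

$$\text{on each chord, the second derivative of } g \text{ is everywhere positive or nowhere positive.} \tag{3.1}$$

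*Then $g$ is convex, or $g$ is concave, or its graph lies in a quadric.*

*Proof.* Write $H=\nabla^2g$. Suppose first that no $H(y)$ is indefinite and that $g$ is not concave. Then some $H(y^0)$ is positive semidefinite and nonzero. By (3.1), $\langle y-y^0,H(y)(y-y^0)\rangle>0$ for a dense set of $y$. Hence $g$ is convex.

Now suppose that some Hessian is indefinite. If $H(y)$ is indefinite and $\langle d,H(y)d\rangle=0$, then $d$ is a limit of directions in which $H(y)$ is positive. By (3.1), the second derivative on the chord through $y$ with direction $d$ is both nonnegative and nonpositive. Thus $g$ is affine on this chord. Call such a chord a *ruling*.

After a translation and the subtraction of an affine function, $H(0)$ is indefinite, $g(0)=0$, and $\nabla g(0)=0$. Put $Q(y)=\frac12\langle y,H(0)y\rangle$. We show that, for some $a$ and $\beta$,

$$g(y)\big(1+\langle a,y\rangle+\beta g(y)\big)=Q(y)\quad\forall y\in D. \tag{3.2}$$

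*The case $m=2$.* At a point where $H$ is indefinite, take the two ruling directions as coordinate axes. In a small disk $D_1$ about this point, exactly one nearly horizontal and one nearly vertical ruling pass through each point. Distinct rulings of the same family do not meet in $D_1$. For a smaller concentric disk $D_2$, any two rulings of different families that meet $D_2$ cross in $D_1$.

Lift three nearly horizontal rulings that meet $D_2$ to the graph. Vanishing on three lines imposes nine linear conditions on the ten coefficients of a polynomial of degree at most two in $\mathbb R^3$. Some nonzero such polynomial therefore vanishes on all three. It has three zeros on the lift of each nearly vertical ruling that meets $D_2$, so it vanishes on the whole graph over $D_2$. By Lemma 3.1 and the implicit function theorem, $g$ is analytic on $D_2$.

Apply this at the origin. By Lemma 3.1 and Taylor's formula, the polynomial can be normalized to

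$$P(y,t)=t(1+\langle a,y\rangle+\beta t)-Q(y).$$

Let $V$ be the interior of $\{y\in D\mid P(y,g(y))=0\}$. Write $P$ as $\frac12\langle\xi,A\xi\rangle$ with $A$ symmetric and $\xi=(1,y,t)$. On the graph over $V$, put $w=\partial_tP$ and consider the basis

$$\xi=(1,y,g(y)),\quad\partial_1\xi,\quad\partial_2\xi,\quad(0,0,0,1),$$

which has determinant one. Differentiating $P(y,g(y))=0$ twice shows that, in this basis, the form $A$ has first row $(0,0,0,w)$ and middle $2\times2$ block $-wH$. Hence

$$w^4\det H=-\det A=\det H(0)<0\quad\text{on }V.$$

By continuity, $H$ is indefinite at each point of $D$ in the closure of $V$. Then $g$ is analytic near that point, which therefore belongs to $V$. So $V=D$.

*The case $m>2$.* On each two-dimensional subspace $\Pi$ on which $Q$ is indefinite, (3.2) holds with a linear function $a_\Pi$ and a scalar $\beta_\Pi$. If $d\in\Pi$ and $Q(d)\ne0$, then

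$$Q(sd)/g(sd)=1+s\,a_\Pi(d)+s^2\beta_\Pi Q(d)+o(s^2).$$

Thus $a(d):=a_\Pi(d)$ and $\beta_\Pi$ are determined by $d$. Call $d$ positive or negative according to the sign of $Q(d)$. Any positive vector and any negative vector span such a subspace, so $\beta_\Pi$ is a constant $\beta$.

Choose a basis $v_1,\dots,v_m$ of positive vectors, and let $d=\sum c_iv_i$ be positive. Take a negative $e$ so long that all the vectors $e+\sum_{i\le j}c_iv_i$ are negative. Linearity on the successive planes gives

$$a(e)+a(d)=a(e+d)=a(e)+\sum_i c_ia(v_i).$$

So $a$ agrees on positive vectors with a single linear function, and every $a_\Pi$ is a restriction of this function. The subspaces $\Pi$ cover $\{Q\ne0\}$, and (3.2) follows by continuity. □

If $\nabla f(\bar x)\neq0$, choose orthonormal coordinates $(y,t)$ centered at $\bar x$ in which $\nabla f(\bar x)$ points in the negative $t$-direction. Near $\bar x$, the level set through $\bar x$ is the graph of a $C^2$ function $g$ on a small ball $D$, with $g(0)=0$ and $\nabla g(0)=0$. Moreover,

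$$f(y,t)-f(\bar x)=u(y,t)\,(g(y)-t), \tag{3.3}$$

where $u$ lies between two positive constants. We distinguish two types of points $\bar x\in\Omega$.

**(Q)** Near $\bar x$ we have $f-f(\bar x)=uP$, where $P$ is a polynomial of degree at most two and the function $u$ lies between two positive constants. The point $\bar x$ may be critical.

**(C)** We have $\nabla f(\bar x)\ne0$ and, for $D$ small enough, $g$ is convex or concave, and its second derivative on each chord is either identically zero or nowhere zero.

**THEOREM 3.3.** *Let $f\in C^2(\Omega)$. Then $\nabla f$ has the universal error bound on $\Omega$ if and only if every point of $\Omega$ is of type* (Q) *or* (C). *In any case, $\nabla f$ is ruled at each point of either type.*

*Proof.* Let $\bar x$ be of type (Q). At any nearby zero $z$ of $P$, comparison of directional derivatives gives $\nabla f(z)=\lambda\nabla P(z)$, with $\lambda$ between the bounds on $u$. If $d$ is null at $\bar x$, then $P(\bar x+sd)=o(s^2)$, so $P$ vanishes on this line. Consequently,

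$$\pi\nabla f(\bar x+sd)=\lambda(s)\,s\,\pi\nabla^2P\,d.$$

Dividing by $s$ and letting $s\to0$ shows that $Bd$ is a positive multiple of $\pi\nabla^2P\,d$. Taking $s=1$ gives (2.1).

Let $\bar x$ be of type (C). By (3.3), a null vector has the form $(d,0)$ with $\langle d,\nabla^2g(0)d\rangle=0$. Then $g$ vanishes on the chord through $0$ with direction $d$. Since $g$ does not change sign, $\nabla g$ also vanishes there. So $\nabla f$ is parallel to $\nabla f(\bar x)$ along this segment, and (2.1) holds. Sufficiency now follows from Theorem 2.4.

Conversely, suppose that $\nabla f$ is ruled everywhere, and first let $\nabla f(\bar x)\ne0$. If $\langle d,\nabla^2g(y)d\rangle=0$, then (3.3) shows that $(d,\langle\nabla g(y),d\rangle)$ is null at $(y,g(y))$. By (2.1), $f$ is locally constant along the line with this direction, so $g(y+sd)$ is affine for small $s$. Thus, on each chord, the zero set of the second derivative of $g$ is open and closed. In particular, (3.1) holds.

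If $g$ is convex or concave, then $\bar x$ is of type (C). Otherwise Lemmas 3.2 and 3.1 give a polynomial $P$ of degree at most two that vanishes on the graph and has $\partial_tP\ne0$ there. Then (Q) holds with $P$ or $-P$.

Now let $\bar x$ be critical, say $\bar x=0$ and $f(0)=0$. Put $H=\nabla^2f(0)$ and $Q(y)=\frac12\langle y,Hy\rangle$. By (2.1), $f$ vanishes on $\{Q=0\}$ near $0$. The derivation of (2.3) gives

$$\nabla(f-Q)(y)=o(\|Hy\|).$$

Write $y=y_0+y_++y_-$ according to the signs of the eigenvalues of $H$. Put $\alpha=Q(y_+)^{1/2}$ and $\beta=(-Q(y_-))^{1/2}$. If $\alpha>\beta$, then

$$z=y_0+(\beta/\alpha)y_++y_-$$

satisfies $Q(z)=0$ and $\|y-z\|=O(\alpha-\beta)$. Each point $y'$ between $z$ and $y$ satisfies $\|y'\|\le\|y\|$ and $\|Hy'\|=O(\alpha+\beta)$. Therefore

$$f(y)-Q(y)=o(\alpha^2-\beta^2)=o(|Q(y)|).$$

The case $\alpha<\beta$ is symmetric, and $f(y)=Q(y)=0$ if $\alpha=\beta$. Hence (Q) holds with $P=Q$. □

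Quadratic functions are of type (Q) everywhere. The functions $h(Ex)+\langle q,x\rangle$ of [LuT92b], when $\nabla^2h$ is continuous and positive definite, are of type (C) at noncritical points and of type (Q) at critical points. The theorem also admits a large nonconvex family.

*Example* 3.1. Let $P(x,\lambda)$ be a $C^2$ function that is a polynomial of degree at most two in $x$. Let $f$ be a continuous solution of $P(x,f(x))=0$ along which $\partial_\lambda P\ne0$. By the mean value theorem, each point $\bar x$ is of type (Q), with the polynomial $\pm P(\cdot,f(\bar x))$. This covers the Rayleigh functionals of symmetric nonlinear eigenvalue problems, defined by $\langle x,A(f(x))x\rangle=0$ with a simple root. It also covers ratios of two quadratics with a nonvanishing denominator. For ratios, a related rule for Kurdyka–Łojasiewicz exponents is given in [ZYP21].

## 4. Rigidity in the nonsymmetric case

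Call a mapping *projectively affine* if it has the form

$$P(z)=\ell(z)(Mz+q)-h(z)\nabla\ell, \tag{4.1}$$

where $\ell$ is an affine function and $h(z)-\langle z,Mz\rangle$ is an affine function. The choice $\ell=1$ gives the affine mappings. The class is invariant under translations and orthogonal changes of coordinates.

To explain the name, let $\ell(z)=1+\langle a,z\rangle$. Replacing $(M,q)$ by $(M+ac^T,q+c_0a)$ for suitable $c,c_0$, we can arrange that $h(z)=\langle z,Mz+q\rangle$ without changing $P$. With $y=z/\ell(z)$ and $y'=z'/\ell(z')$, we then have

$$\langle P(z),z'-z\rangle=\ell(z)^2\ell(z')\,\big\langle (M-qa^T)y+q,\;y'-y\big\rangle.$$

Thus, in the region $\ell>0$, a projective change of variables turns (1.1) for $P$ into an affine variational inequality over a polytope.

**LEMMA 4.1.** *A projectively affine mapping is ruled wherever it is nonzero.*

*Proof.* If $\ell(z)=0$ and $P(z)\ne0$, every null line through $z$ stays in $\{\ell=0\}$, where $P$ is parallel to $\nabla\ell$. So (2.1) holds.

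If $\ell(z)\ne0$, consider $P/\ell$ along a null line $z+sd$. Put $\sigma=\langle d,Md\rangle$, $\alpha=\langle\nabla\ell,d\rangle$, and $\varphi(s)=(h/\ell)(z+sd)$. Nullity gives $\sigma=\alpha\varphi'(0)$. If $\alpha=0$, then $\sigma=0$ and $\varphi$ is affine. If $\alpha\ne0$, polynomial division gives

$$\varphi(s)=\sigma s/\alpha+c_1+c_2/\ell(z+sd),$$

and nullity forces $c_2=0$. In both cases $P/\ell$ is affine along the line, which gives (2.1). □

To prove the converse, we compare Taylor expansions. We first need some algebra.

**LEMMA 4.2.** *Let $Q$ be an indefinite quadratic form of rank at least three on $\mathbb R^m$, and let $C=\{Q=0\}$.*

(a) *$Q$ divides every polynomial that vanishes on $C$. If a product of polynomials vanishes on $C$, so does one of the factors.*

(b) *Let $A$ be an $m\times m$ matrix of rank at least three. Let $c$ be a homogeneous polynomial mapping of degree $j\ge1$ with $c(d)\wedge Ad=0$ on $C$. Then*

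$$c(x)=r(x)Ax+Q(x)w(x),$$

*where $r$ and $w$ are homogeneous polynomials of degrees $j-1$ and $j-2$, and $w=0$ if $j=1$.*

*Proof.* (a) Choose coordinates in which $Q=x_1^2-Q_1(x')$. Division by $Q$ leaves a remainder $\alpha(x')x_1+\beta(x')$. If it vanishes on $C$, then $\alpha$ and $\beta$ vanish on the nonempty open set $\{Q_1>0\}$, hence identically. The second assertion follows because a form of rank at least three is irreducible.

(b) Fix $x^0$ with $Q(x^0)\ne0$, and let $l_i(x)$ be the components of $Ax$. After applying an invertible matrix to both $c$ and $A$, we may assume that $l_1,l_2$ are independent and vanish at $x^0$. By (a), $c_1l_2-c_2l_1=Qp$ for a polynomial $p$.

The form $Q$ is not identically zero on $\{l_1=l_2=0\}$, so $p$ is. Hence $p=p_1l_2-p_2l_1$, and

$$(c_1-Qp_1)l_2=(c_2-Qp_2)l_1.$$

It follows that $c_1=rl_1+Qp_1$ for a polynomial $r$. For each $i$, $Q$ divides $c_il_1-c_1l_i$. It therefore divides $l_1(c_i-rl_i)$, and so it divides $c_i-rl_i$. Taking homogeneous parts completes the proof. □

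Let $B$ be an $m\times m$ matrix with symmetric part $S$ and skew-symmetric part $J$. Our hypothesis will be

$$\operatorname{rank}B\ge4,\qquad\operatorname{rank}S\ge3,\qquad S\text{ is indefinite}. \tag{4.2}$$

Put $Q(x)=\langle x,Bx\rangle$ and $C=\{Q=0\}$. On $\mathbb R^m\times\mathbb R$, give the coordinates of $x$ weight one and the last coordinate $t$ weight two. This use of weights is borrowed from the normal form theory of Chern and Moser [ChM74]. Define the vector fields

$$\mathcal X_d=\partial_d-\langle Bx,d\rangle\partial_t,\qquad d\in\mathbb R^m.$$

Let $\mathcal V_k$ be the space of polynomial mappings $g(x,t)\in\mathbb R^m$, homogeneous of weight $k$, such that

$$\mathcal X_d^2g\wedge Bd=0\quad\forall d\in C. \tag{4.3}$$

We will see that (4.3) is the linearization of the condition of being ruled. The next lemma is the step that uses nonsymmetry.

**LEMMA 4.3.** *Suppose that (4.2) holds and $J\ne0$. Then:*

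(a) *Each element of $\mathcal V_2$ has the form $tv+Q(x)w+\langle p,x\rangle Bx$, with $v,w,p\in\mathbb R^m$.*

(b) *Each element of $\mathcal V_3$ has the form $(\lambda t+\mu Q(x))Bx$, with $\lambda,\mu\in\mathbb R$.*

(c) *$\mathcal V_k=\{0\}$ for $k\ge4$.*

*Proof.* Replace $t$ by the coordinate $s=t+Q(x)/2$, which also has weight two. Then $\mathcal X_d=\partial_d-\langle Jx,d\rangle\partial_s$. The fields $\mathcal Y_e=\partial_e+\langle Jx,e\rangle\partial_s$ satisfy

$$[\mathcal X_d,\mathcal Y_e]=0,\qquad[\mathcal Y_e,\mathcal Y_{e'}]=2\langle Je,e'\rangle\partial_s. \tag{4.4}$$

Hence $\mathcal Y_e\mathcal V_k\subset\mathcal V_{k-1}$. Since $J\ne0$, a function annihilated by all the $\mathcal Y_e$ is constant.

(a) Write $g=sv+c(x)$ with $c$ quadratic. Then $\mathcal X_d^2g=2c(d)$, and Lemma 4.2(b) applies.

(b) Write $g=sVx+c(x)$ with $V$ a matrix and $c$ cubic. Then

$$\mathcal X_d^2g=-2\langle Jx,d\rangle Vd+\partial_d^2c(x).$$

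At $x=d$ this equals $6c(d)$. By Lemma 4.2(b), $c(x)=r(x)Bx+Q(x)Wx$ for a quadratic form $r$ and a matrix $W$. For $d\in C$ with $Bd\ne0$, condition (4.3) now reads

$$r(d)Bx+2\langle Sx,d\rangle Wd-\langle Jx,d\rangle Vd\in\mathbb R\,Bd\quad\forall x. \tag{4.5}$$

If $r(d)\ne0$, the range of $B$ lies in $\operatorname{span}\{Wd,Vd,Bd\}$, contrary to (4.2). By Lemma 4.2(a), $r$ is therefore a multiple of $Q$. Absorbing this multiple into $W$, we may take $r=0$.

The wedge $Jd\wedge Sd$ does not vanish identically on $C$. Otherwise Lemma 4.2(b), with $A=S$, would make the nonzero skew-symmetric matrix $J$ a multiple of $S$. At each $d\in C$ where $Jd$ and $Sd$ are independent, (4.5) gives $Wd\wedge Bd=Vd\wedge Bd=0$. By Lemma 4.2(a), these relations hold on all of $C$. By Lemma 4.2(b), $V$ and $W$ are multiples of $B$.

(c) Let $g\in\mathcal V_4$. By (b), $\mathcal Y_eg=\varphi_eBx$ for scalar polynomials $\varphi_e$. From (4.4),

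$$2\langle Je,e'\rangle\partial_sg=(\mathcal Y_e\varphi_{e'}-\mathcal Y_{e'}\varphi_e)Bx+\varphi_{e'}Be-\varphi_eBe'.$$

At a point where $\varphi_e\ne0$, this puts every $Be'$ in $\operatorname{span}\{\partial_sg,Bx,Be\}$, contrary to (4.2). Thus all $\mathcal Y_eg$ vanish, and $g=0$. The statement for $k>4$ follows by induction. □

We can now prove the main result of this section.

**THEOREM 4.4.** *Let $F$ be $C^\infty$ and let $F(\bar x)\ne0$. Suppose that the tangential Jacobian at $\bar x$ is nonsymmetric and satisfies (4.2). Then $F$ has the universal error bound on some ball about $\bar x$ if and only if $F=uP$ near $\bar x$, where $u$ is a smooth positive function and $P$ is projectively affine.*

*Proof.* Sufficiency follows from Lemma 4.1 and Theorem 2.4. For necessity, we may assume by Theorem 2.4 that $F$ is ruled near $\bar x$.

Choose orthonormal coordinates $z=(x,t)\in\mathbb R^m\times\mathbb R$, $m=n-1$, centered at $\bar x$, with $F(\bar x)$ in the positive $t$-direction. Dividing $F$ by its last component gives a ruled mapping $(G,1)$ with

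$$G(x,t)=Bx+\text{terms of weight at least two}.$$

Here $B$ is a positive multiple of the tangential Jacobian. For $d\in\mathbb R^m$, put $\hat d=(d,-\langle G(z),d\rangle)$. Differentiating (2.1) twice along a null line gives

$$\langle d,G'(z)\hat d\rangle=0\quad\Longrightarrow\quad G''(z)[\hat d,\hat d]\wedge G'(z)\hat d=0. \tag{4.6}$$

*Step 1: linearization.* Let $\tilde G$ be another smooth solution of (4.6) with leading term $Bx$. Suppose that the Taylor series of $G-\tilde G$ begins with a term $g$ of weight $k\ge2$. We claim that $g\in\mathcal V_k$.

The rescaled mapping $G_\epsilon(x,t)=\epsilon^{-1}G(\epsilon x,\epsilon^2t)$ satisfies (4.6), and so does the corresponding $\tilde G_\epsilon$. As $\epsilon\to0$, both converge to $G_0=Bx$, and $\epsilon^{1-k}(G_\epsilon-\tilde G_\epsilon)\to g$. These limits are locally uniform, together with all derivatives.

Fix $z$ and a vector $d\in C$ with $Sd\ne0$. By the implicit function theorem, the equation on the left of (4.6) has a solution $d+\sigma Sd$ in which $\sigma$ is a smooth function of $(G(z),G'(z))$ that vanishes at $(G_0(z),G_0'(z))$. Substituting this solution into the wedge product on the right defines a smooth function $\Psi$ of $(G(z),G'(z),G''(z))$.

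The function $\Psi$ is linear in its last argument, and $G_0''=0$. Its differential at $G_0$, applied to $g$, is therefore

$$g''(z)[\hat d,\hat d]\wedge Bd,\qquad\hat d=(d,-\langle Bx,d\rangle).$$

Since $\Psi$ vanishes at both $G_\epsilon$ and $\tilde G_\epsilon$, the mean value theorem shows that this expression is zero. As $Q(d)=0$, we have $g''[\hat d,\hat d]=\mathcal X_d^2g$. Lemma 4.2(a) removes the restriction $Sd\neq0$, and the claim follows.

*Step 2: contact of infinite order.* In (4.1), take

$$Mz+q=(Bx+tv,\ 1-\langle p,x\rangle-\lambda t),\qquad\ell=1-\langle w,x\rangle+\mu t,$$

and $h=\langle z,Mz\rangle=Q(x)+t\langle v-p,x\rangle-\lambda t^2$. Dividing $P$ by its last component gives $(\tilde G,1)$, where

$$\tilde G=\frac{Bx+tv+(h/\ell)\,w}{1-\langle p,x\rangle-\lambda t-\mu h/\ell}.$$

By Lemma 4.1, $\tilde G$ satisfies (4.6). Its term of weight two is $tv+Q(x)w+\langle p,x\rangle Bx$. Its term of weight three is $(\lambda t+\mu Q(x))Bx$ plus an expression that does not involve $\lambda$ or $\mu$.

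Start with all parameters zero. By Step 1 and Lemma 4.3(a), we can choose $v,w,p$ so that $G-\tilde G$ has no term of weight two. By Step 1 and Lemma 4.3(b), we can then choose $\lambda,\mu$ to remove the term of weight three. By Step 1 and Lemma 4.3(c), the whole Taylor series of $G-\tilde G$ now vanishes.

The hypotheses of the theorem persist at nearby points. Hence, for every $y$ in a ball $U$ about $\bar x$, there is a projectively affine $P_y$ such that $P_y(y)\ne0$ and $F\wedge P_y$ vanishes to infinite order at $y$.

*Step 3: $P_y$ is independent of $y$ up to scale.* Let $\mathcal P$ be the linear space of polynomial mappings of degree at most two whose quadratic part $P^{(2)}$ satisfies $\langle P^{(2)}(z),z\rangle\equiv0$. It contains all mappings (4.1). Put

$$L_y=\{P\in\mathcal P\mid \partial^\alpha(F\wedge P)(y)=0\ \text{ for all }|\alpha|\le4\}.$$

We claim that $L_y=\mathbb RP_y$. Let $P\in L_y$. Since $F(y)\ne0$, we have $(P\wedge P_y)(z)=O(\|z-y\|^5)$. This polynomial has degree at most four, so it is zero. Let $P^0$ be $P_y$ divided by the greatest common divisor of its components. Then $P$ and $P_y$ are polynomial multiples of $P^0$.

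If $P^0$ has degree two, both multipliers are constant. Otherwise $P^0=M_0z+q_0$. Its tangential Jacobian at $y$ is a nonzero multiple of that of $F$, so $\langle z,M_0z\rangle\not\equiv0$. Membership in $\mathcal P$ then forces both multipliers to be constant. This proves the claim.

Thus $L_y$ is the one-dimensional kernel of a matrix that depends smoothly on $y$. After shrinking $U$, we may scale $P_y$ so that it depends smoothly on $y$. Differentiating $\partial^\alpha(F\wedge P_y)(y)=0$ with respect to $y_i$ gives

$$\partial_i\partial^\alpha(F\wedge P_y)(y)+\partial^\alpha\Big(F\wedge\frac{\partial P_y}{\partial y_i}\Big)(y)=0.$$

The first term is zero by Step 2. Hence $\partial P_y/\partial y_i\in L_y=\mathbb RP_y$, and the line $L_y$ is constant on $U$. A generator $P$ of this line satisfies $F\wedge P=0$ on $U$ and $P(\bar x)\ne0$. Choosing its sign suitably gives $F=uP$ with $u>0$ near $\bar x$. □

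For analytic mappings, Theorems 3.3 and 4.4 combine into a global statement.

**COROLLARY 4.5.** *Let $F$ be analytic and nowhere zero on $\Omega$. Suppose that its tangential Jacobian satisfies (4.2) at one point. Then $F$ has the universal error bound on $\Omega$ if and only if one of the following holds:*

(a) *$F=uP$ on $\Omega$, with $u>0$ and $P$ projectively affine.*

(b) *Near each point, $F=u\nabla f$ with $u>0$ and $f$ analytic, and every level set of $f$ lies locally in a quadric.*

*Proof.* Sufficiency follows from Lemmas 3.1 and 4.1 and Theorems 2.4 and 3.3. For necessity, let $U$ be the nonempty open set on which (4.2) holds.

Suppose that the tangential Jacobian is nonsymmetric somewhere in $U$. Theorem 4.4 and analytic continuation give $F\wedge P=0$ on $\Omega$ for a nonzero projectively affine $P$. We may take the components of $P$ coprime, since removing a nonconstant common factor leaves an affine mapping. Then $P=\lambda F$ with $\lambda$ analytic. If $\lambda$ had a zero, its complexification would vanish on a complex hypersurface, and so would all components of $P$. This contradicts coprimality, so (a) holds.

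Otherwise the tangential Jacobian is symmetric on $U$. For the form $\theta=\langle F,dz\rangle$, this says that $\theta\wedge d\theta=0$ on $U$, and hence on $\Omega$. By the Frobenius theorem, $F=u\nabla f$ locally. Points of $U$ are not of type (C), so the level sets through them lie locally in quadrics, by Theorem 3.3.

A polynomial $P$ vanishes near $y$ on the level set through $y$ if and only if $(V_1\cdots V_kP)(y)=0$ for all $k\ge0$ and all choices of $V_1,\dots,V_k$ among the fields $F_i\partial_j-F_j\partial_i$. For $P$ of degree at most two, these are linear equations in its finitely many coefficients, and their matrix is analytic in $y$. All maximal minors vanish on $U$, hence on $\Omega$. So a nonzero solution exists for every $y$, and (b) holds. □

Indefiniteness cannot be dropped from Theorem 4.4, since every strongly monotone $C^1$ mapping has the universal error bound. Some condition on the rank is also needed.

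*Example* 4.1. Let $F(x)=(e^{x_2},e^{x_1},1)$ on $\mathbb R^3$. Every null vector satisfies $d_1d_2=0$, and (2.1) follows at once. So $F$ has the universal error bound. Where $x_1\ne x_2$, its tangential Jacobian is nonsymmetric and has an indefinite symmetric part. Yet $F$ is not parallel to a nonzero polynomial mapping on any open set.

## 5. Linear convergence of descent methods

Let $f\in C^2(\Omega)$ and let $X\subset\Omega$ be a polytope. As in [ABS13], we call $\{x^r\}\subset X$ a *descent sequence* if there are $\sigma,\kappa>0$ and vectors $v^{r+1}\in\nabla f(x^{r+1})+N_X(x^{r+1})$ such that, for all $r$,

$$f(x^{r+1})\le f(x^r)-\sigma\|x^{r+1}-x^r\|^2,\qquad\|v^{r+1}\|\le\kappa\|x^{r+1}-x^r\|. \tag{5.1}$$

Gradient projection with a small constant stepsize generates such sequences. For quadratic $f$, so does the inexact matrix splitting algorithm of [LuT92a].

Descent sequences approach their limiting value from above, so one more type of point $\bar x$ is harmless.

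**(M)** We have $f(\bar x+d)\le f(\bar x)$ for all small $d$ orthogonal to $\nabla f(\bar x)$.

**THEOREM 5.1.** (a) *Let $f\in C^2(\Omega)$, and suppose that every point is of type* (Q), (C), *or* (M). *Then every descent sequence in every polytope $X\subset\Omega$ converges linearly to a point of $X^*$.*

(b) *Let $f$ be analytic, and suppose that some noncritical point is of none of these types. Then there is a segment $X\subset\Omega$ on which, for every constant stepsize, some gradient projection sequence converges but does not converge linearly.*

*In particular, for analytic $f$ without critical points, the condition in* (a) *is necessary and sufficient for its conclusion.*

*Proof.* (a) The argument follows [LuT92a, §3]. We first claim that each $\bar x\in X^*$ has a constant $\kappa_1$ such that

$$f(x)-f(\bar x)\le\kappa_1\|v\|^2 \tag{5.2}$$

for all $x\in X$ near $\bar x$ and all small $v\in\nabla f(x)+N_X(x)$.

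If $\bar x$ is of type (M), Lemma 2.1(b) shows that $x-\bar x$ is orthogonal to $\nabla f(\bar x)$. The left side of (5.2) is then nonpositive.

Otherwise $\nabla f$ is ruled at $\bar x$, by Theorem 3.3. Lemma 2.2 and (2.2) give a point $z\in X^*$ with $\|x-z\|\le\tau\|v\|$ and with $z-\bar x$ null at $\bar x$. By (2.1), $f(z)=f(\bar x)$. Also $\langle\nabla f(x),x-z\rangle\le\langle v,x-z\rangle$, because $z\in X$. Hence

$$f(x)-f(z)\le\langle v,x-z\rangle+O(\|x-z\|^2)=O(\|v\|^2),$$

which proves (5.2).

By (5.1), $f(x^r)$ decreases to a limit $f^\infty$, and $v^r\to0$. The cluster points of $\{x^r\}$ form a compact subset of $X^*$ on which $f=f^\infty$. Cover this set by finitely many neighborhoods on which (5.2) holds. Using (5.1), we obtain a $\kappa_2>0$ such that, for all large $r$,

$$f(x^{r+1})-f^\infty\le\kappa_2\big(f(x^r)-f(x^{r+1})\big).$$

Thus $f(x^r)-f^\infty$ decays geometrically. By (5.1), so does $\|x^{r+1}-x^r\|$, and (a) follows.

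(b) Let $g$ be as in (3.3) at the given point. If $g$ satisfied (3.1), Lemmas 3.1 and 3.2 would make the point of type (C) if $g$ is convex, of type (M) if $g$ is concave, and of type (Q) otherwise. So (3.1) fails. There are therefore $y$ and $d$ such that the second derivative of $s\mapsto g(y+sd)$ is zero at $s=0$ and positive for small $s>0$.

Let $X$ be a short segment from $(y,g(y))$ in the direction $(d,\langle\nabla g(y),d\rangle)$, parametrized by arc length $s$. By (3.3), the increment of $f$ along $X$ is positive and is $o(s^2)$. By analyticity, it equals $\gamma s^k+O(s^{k+1})$ with $\gamma>0$ and $k\ge3$. For any stepsize $\alpha>0$, gradient projection started at a small $s_0>0$ gives

$$s_{r+1}=s_r-\alpha k\gamma s_r^{k-1}+O(s_r^k).$$

Then $s_r\downarrow0$ and $s_{r+1}/s_r\to1$, so the convergence is not linear. □

## 6. Concluding remarks

For $C^2$ objective functions, Theorem 3.3 gives the complete list of those whose error bound holds under all bounded polyhedral constraints. For general $C^1$ mappings, Theorem 2.4 gives an exact criterion. Theorem 4.4 shows that, in the smooth, nonsymmetric, indefinite case of sufficient rank, this criterion admits only affine problems in other coordinates.

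Several questions remain. We have no explicit list of the nonsymmetric mappings that violate (4.2), and we do not know whether its rank thresholds are the least possible. We also do not know whether Theorem 4.4 holds for $C^1$ mappings. The converse in Theorem 5.1 does not address critical points of $f$. Finally, piecewise affine mappings have the universal error bound by [Rob81], so a classification of locally Lipschitz mappings would have to describe how the smooth examples can be joined together.
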